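# Distributions Characterized by Finitely Many Moments of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform law is characterized by a single identity between moments of order statistics, due to Too and Lin. We ask which other laws have a characterization of this kind. A continuous law is characterized by finitely many single moments of order statistics if and only if its quantile function is piecewise algebraic. When product moments are allowed, the quantile function must satisfy a polynomial integral equation. For quantile functions analytic on $[0,1]$ this condition is also sufficient. The logistic law and all Pearson laws, including the normal, have a finite characterization. The Gumbel and lognormal laws have none, and a Weibull law has one exactly when its shape parameter is rational. We also construct consistent tests from these characterizations and examine their local Bahadur efficiency.

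**keywords:** moments of order statistics, characterizations, iterated integrals, $U$-statistics, Bahadur efficiency.

**MSC(2020):** 62E10, 62G30, 62G10, 12H05

## 1 Introduction

The expected values of all order statistics determine a distribution with finite mean [8], and so do various infinite subsets of them (see [1], [9]). Likewise, an infinite sequence of identities between product moments characterizes the normal law [5].

For a few laws, finitely many moments are enough. Examples can be found in [17] and [11]. The best known are the characterizations of the uniform law by Too and Lin [22] and by Papathanasiou [19]. Such results are valuable in goodness-of-fit testing, since one $U$-statistic then gives a consistent test. Tests of this type were proposed in [7] and by Milošević [15], who showed that the Too–Lin tests have high local Bahadur efficiency. In [15] other null laws are reduced to the uniform one by the probability integral transform, so they have to be completely specified.

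This raises the question of which laws have a finite characterization of their own. To our knowledge, only examples have been available. In this paper we answer the question for single moments and all continuous laws. For product moments we give a condition that is necessary for all continuous laws, and necessary and sufficient when the quantile function is analytic on $[0,1]$. We do not prove its sufficiency for arbitrary behaviour at the end points, but we settle the main classical laws with unbounded support separately.

The closest earlier results come from other fields. Certain sets bounded by algebraic curves are determined by finitely many moments [10] or subgraph densities [12]. Piecewise polynomial limits of words are determined by finitely many subsequence densities [6]. These are sufficient conditions, related to one half of our Theorem 2.2. Sets of paths defined by equations between iterated integrals are studied in [20].

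Section 2 contains the general theorems, and Section 3 applies them to classical distributions. Test statistics and their efficiency are the subject of Section 4.

## 2 Characterizations

Let $X_{(1),n}\le\dots\le X_{(n),n}$ be the order statistics of an i.i.d. sample from a d.f. $G$, and let $Q_G$ be the left-continuous quantile function. For a word $p=(p_1,\dots,p_n)$ of nonnegative integers, the *product moment* is

$$\mu_p(G)=E\prod_{i=1}^nX_{(i),n}^{p_i}=n!\int_{0<u_1<\dots<u_n<1}\prod_{i=1}^nQ_G(u_i)^{p_i}\,du.\tag{1}$$

It is a *single moment* if only one $p_i$ is nonzero. A moment exists if the integral converges absolutely.

A set of moments *characterizes* $F$ if they exist for $F$ and no other d.f. on the real line has the same values of them. We call $F$ *finitely characterized* if some finite set of product moments characterizes it. Throughout, $Q=Q_F$.

For example, the theorem of Too and Lin states that

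$$EX_{(k),m}^2-\frac{2k}{m+1}EX_{(k+1),m+1}+\frac{k(k+1)}{(m+1)(m+2)}=0$$

only for the uniform law on $(0,1)$. The left side is the integral of $(Q_G(u)-u)^2$ against a beta density.

We use two elementary tools. The first is that a function with at most $N$ sign changes vanishes a.e. if it is orthogonal, with a positive weight, to all polynomials of degree at most $N$. The second is the following lemma.

**Lemma 2.1.** *Let $F$ be continuous and $0<t_0<t_1<1$. There is a linear space $\mathcal V$ of bounded functions, vanishing outside $[t_0,t_1]$, with two properties.*

*(a) A bounded function on $[t_0,t_1]$ that is orthogonal to $\mathcal V$ vanishes a.e.*

*(b) Let $\Psi$ map $\mathcal V$ into a finite-dimensional manifold, smoothly on finite-dimensional subspaces. If its derivative at $0$ is onto, then $\Psi(v)=\Psi(0)$ for some $v\ne0$ such that $Q+v$ is a quantile function.*

**Proof.** Let $\mathcal V$ consist of the functions $v(t)=\int_{(0,t)}h\,dQ$, where $h$ is a bounded Borel function, vanishes outside $(t_0,t_1)$, and has $\int h\,dQ=0$. Since $F$ is continuous, $dQ$ charges every interval. Hence $\mathcal V$ is infinite-dimensional.

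If $\Gamma$ is orthogonal to $\mathcal V$, Fubini's theorem shows that the continuous function $s\mapsto\int_s^{t_1}\Gamma$ is constant $dQ$-a.e. on $(t_0,t_1)$. It is therefore constant, and (a) follows.

For (b), restrict $\Psi$ to a finite-dimensional subspace on which its derivative is onto and has a nonzero kernel. The implicit function theorem gives arbitrarily small solutions $v\neq0$. The function $Q+v$ is nondecreasing as soon as $|h|\le1$. $\Box$

### 2.1 Single moments

**Theorem 2.2.** *A continuous d.f. $F$ is characterized by finitely many single moments if and only if there is a nonzero polynomial $P$ such that $P(u,Q(u))=0$ for all $u\in(0,1)$.*

**Proof.** Suppose that single moments with sample sizes at most $n$ and exponents at most $m$ characterize $F$. Fix $[t_0,t_1]\subset(0,1)$ and put

$$\Psi(v)=\Big(\int_{t_0}^{t_1}u^a(Q+v)^b\,du\Big)_{0\le a<n,\ 1\le b\le m}.$$

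If $\Psi(v)=\Psi(0)$, then $Q+v$ has the prescribed moments. By Lemma 2.1(b), the derivative of $\Psi$ at $0$ is not onto. By part (a), a nontrivial combination of the functions $u^aQ(u)^{b-1}$ vanishes a.e. on $[t_0,t_1]$.

As the interval grows to $(0,1)$, the spaces of such combinations decrease. They are nonzero and finite-dimensional, so they have a common nonzero element $P$. By left continuity, $P(u,Q(u))=0$ everywhere.

Conversely, let $P(u,Q(u))=0$. After removing finitely many points from $(0,1)$, the real roots of $P(u,\cdot)$ form continuous branches $r_1(u)<\dots<r_k(u)$ on each remaining interval.

Let $q$ be a quantile function with $P(u,q(u))=0$ a.e. Its one-sided limits are roots, so $q(u)=r_{i(u)}(u)$ on each of these intervals. The index $i(u)$ is constant just to the left and just to the right of every point, and monotonicity of $q$ prevents it from jumping down. Hence it is nondecreasing. It follows that $q-Q$ has at most $N$ sign changes, where $N$ depends only on $P$.

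The roots grow at most like a power of $1/(u(1-u))$. Put $\omega(u)=u^M(1-u)^M$ with $M$ large. Then

$$\int_0^1\omega(u)P(u,Q_G(u))^2du\qquad\text{and}\qquad\int_0^1\omega(u)u^jQ_G(u)\,du,\quad j\le N,$$

are linear combinations of $1$ and of single moments that exist for $F$. Let $G$ share these moments with $F$. The first integral vanishes, so $Q_G-Q$ has at most $N$ sign changes. The other integrals then give $Q_G=Q$. $\Box$

In particular, single moments cannot give a characterization of Too–Lin type for the normal, exponential, logistic or Cauchy law.

### 2.2 Product moments: a necessary condition

For a bounded function $q$ on $[t_0,t_1]$ and a word $w=(w_1,\dots,w_k)$, put

$$I_w[q](t)=\int_{t_0<u_1<\dots<u_k<t}\prod_{i=1}^kq(u_i)^{w_i}\,du,\qquad I_\emptyset=1.$$

An *integral polynomial* is a finite sum with real coefficients

$$R[q](t)=\sum_{j,w}c_{j,w}\,q(t)^jI_w[q](t).\tag{2}$$

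A product of two simplices splits into simplices, so $I_wI_{w'}$ is a sum of integrals of the same type. Thus (2) describes exactly the expressions obtained from $q$ and constants by finitely many additions, multiplications and integrations.

We call $R$ *nonzero* if some $c_{j,w}\ne0$. We say that $Q$ *satisfies an integral equation* on $[t_0,t_1]$ if $R[Q]=0$ a.e. there for a nonzero $R$. Denote $\partial R[q]=\sum jc_{j,w}q^{j-1}I_w[q]$.

**Lemma 2.3.** *(a) If $Q$ satisfies an integral equation, then $R$ can be chosen so that $\partial R[Q]$ does not vanish a.e.*

*(b) If $R$ is nonzero, then there is a step function $q$ for which $R[q]$ does not vanish a.e.*

**Proof.** Order the nonzero integral polynomials first by the greatest length of their words and then by their degree in $q(t)$. If this degree is positive, $\partial R$ is nonzero and precedes $R$. If it is zero and $R$ is not constant, then $\frac{d}{dt}R[q]$ is a nonzero integral polynomial that precedes $R$. For (a), it therefore suffices to take a minimal $R$ with $R[Q]=0$.

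For (b), take a minimal $R$ that vanishes for all step functions. Giving $q$ an arbitrary value $x$ just to the right of $t$ shows that $\sum c_{j,w}x^jI_w[q](t)=0$ for all $x$. Hence $\partial R$, or $\frac{d}{dt}R$ in the case of degree zero, also vanishes for all step functions. This contradicts minimality. $\Box$

**Theorem 2.4.** *Let $F$ be continuous and finitely characterized. Then $Q$ satisfies an integral equation on every interval $[t_0,t_1]\subset(0,1)$. Moreover, near each point of an open dense subset of $(0,1)$, $Q$ is analytic and satisfies an algebraic differential equation.*

**Proof.** We use the end-point map, as in the study of abnormal curves in sub-Riemannian geometry [16]. Let the characterizing words have lengths at most $n$ and entries at most $m$.

Work in the algebra of noncommutative polynomials in $e_0,\dots,e_m$, with all products of more than $n$ factors set to zero. Let $\mathfrak g$ be the Lie algebra generated by $e_0,\dots,e_m$, and let $\mathfrak h$ be its ideal generated by $e_1,\dots,e_m$. Put

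$$a(x)=\sum_{i=0}^mx^ie_i,\qquad S_q(t)=\sum_wI_w[q](t)\,e_{w_1}\cdots e_{w_k}.$$

Then $S_q'=S_q\,a(q)$ and $S_q(t_0)=1$. Hence $S_q(t_1)$ lies in the group $\exp\mathfrak g$ and equals $\exp((t_1-t_0)e_0)$ modulo the normal subgroup $\exp\mathfrak h$. So

$$\Psi(v)=S_{Q+v}(t_1)\,S_Q(t_1)^{-1}$$

maps $\mathcal V$ into $\exp\mathfrak h$. Its derivative at $0$ is

$$v\mapsto\int_{t_0}^{t_1}v(t)\,S_Q(t)\,a'(Q(t))\,S_Q(t)^{-1}dt.$$

Split the integral (1) according to which $u_i$ lie below, inside and above $[t_0,t_1]$. This shows that $Q+v$ has the prescribed moments whenever $\Psi(v)=1$. They converge absolutely, because only the bounded middle factors change, and the middle factors for $|Q|$ are positive.

By Lemma 2.1, there is therefore a linear form $\lambda$, not zero on $\mathfrak h$, such that

$$R[q]=\lambda\big(S_q\,a'(q)\,S_q^{-1}\big)$$

vanishes a.e. for $q=Q$. Since $S_q^{-1}=\sum_{k\le n}(1-S_q)^k$, this is an integral polynomial.

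Suppose that all its coefficients were zero. Take a step function with values $x_1,\dots,x_k$ on consecutive intervals of small lengths $s_1,\dots,s_k$, followed by the value $x$. After these intervals $S_q=e^{s_1a(x_1)}\cdots e^{s_ka(x_k)}$. The coefficient of $s_1\cdots s_k$ in $R[q]=0$ gives

$$\lambda\big([a(x_1),[\dots,[a(x_k),a'(x)]\dots]]\big)=0.$$

The vectors $a(x)$ span $e_0,\dots,e_m$, and the vectors $a'(x)$ span $e_1,\dots,e_m$. So these brackets, with $k\ge0$, span $\mathfrak h$. This is a contradiction, and the first assertion follows.

Now choose $R$ as in Lemma 2.3(a). Let $y(t)$ be the vector of the $I_w[Q](t)$, for the words in $R$ and their initial segments. Then $R[Q]=\rho(Q,y)$ and $y'=P(Q,y)$ a.e., with polynomial $\rho$ and $P$.

There is an interior continuity point of $Q$ at which $\rho=0$ and $\partial_x\rho\ne0$. Near it, the implicit function theorem gives $Q=\sigma(y)$ with $\sigma$ analytic, first a.e. and then everywhere by left continuity. Thus $y$ solves an analytic differential equation, and $Q$ is analytic.

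Finally, $Q'=-(\nabla_y\rho\cdot P)/\partial_x\rho$. So the field $\mathbb R(Q,y)$ is closed under differentiation. It has finite transcendence degree, and hence $Q,Q',Q'',\dots$ are algebraically dependent. Since $[t_0,t_1]$ was arbitrary, the proof is complete. $\Box$

### 2.3 The converse

The next theorem covers, in particular, every law whose density is positive and analytic on a closed bounded supporting interval.

**Theorem 2.5.** *Let $Q$ be nonconstant and analytic on $[0,1]$. Then $F$ is finitely characterized if and only if $Q$ satisfies an integral equation on some subinterval.*

The equation can be imposed on a competitor $G$ by requiring $\int R[Q_G]^2=0$. The difficulty is that this equation is nonlinear and may have singular points, where its solutions branch. We do not describe these solutions. Instead we add a strictly convex moment whose first variation is almost cancelled by the linearized equation.

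**Proof.** Necessity is Theorem 2.4. We prove sufficiency in four steps.

*Step 1: the equation on $[0,1]$.* By induction on the length of $w$, moving the base point from $t_0$ to $0$ changes $I_w[Q]$ by a linear combination of integrals with shorter words. So $R[Q]=0$ on the subinterval for a nonzero $R$ with base point $0$. By analyticity this holds on $[0,1]$. By Lemma 2.3(a) we may assume that $\alpha=\partial R[Q]$ is not identically zero.

Choose an even $d\ge2$ with $j+w_1+\dots+w_k\le d$ for all terms of $R$. For $v\in L^{2d}(0,1)$ write

$$R[Q+v]=\mathcal Lv+\mathcal E[v],\qquad\mathcal Lv(t)=\alpha(t)v(t)+\int_0^t\kappa(t,s)v(s)\,ds,\tag{3}$$

where $\mathcal Lv$ collects the terms linear in $v$. The kernel $\kappa$ is a finite sum of products of powers of $Q(s)$ and $Q(t)$ with iterated integrals of $Q$ over $(0,s)$ and $(s,t)$.

Each term of $\mathcal E[v](t)$ is bounded by a constant times $|v(t)|^{k_0}\prod_{i\ge1}\int|v|^{k_i}$, where $k=\sum_{i\ge0}k_i$ lies between $2$ and $d$. By Hölder's inequality, the integral of this bound is at most $\int|v|^k$. Therefore

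$$\int_0^1|\mathcal E[v]|\le C_0\int_0^1(v^2+v^d).\tag{4}$$

*Step 2: the adjoint operator.* Choose an open ellipse $\Omega\supset[0,1]$, symmetric about the real axis, such that $Q$ is holomorphic near $\overline\Omega$ and $\alpha$ has no zeros on $\partial\Omega$. Then $\kappa$ is holomorphic near $\overline\Omega\times\overline\Omega$.

Let $\mathcal B$ be the real Banach space of functions continuous on $\overline\Omega$, holomorphic in $\Omega$ and real on $[0,1]$, with the supremum norm. Real polynomials are dense in $\mathcal B$. Define

$$\mathcal L^*\psi(s)=\alpha(s)\psi(s)+\int_s^1\kappa(t,s)\psi(t)\,dt,\qquad\psi\in\mathcal B.$$

Then $\int_0^1\psi\,\mathcal Lv=\int_0^1v\,\mathcal L^*\psi$.

We argue as in the index theorem for differential operators [14]. Multiplication by $\alpha$ is injective. Its range consists of the functions that vanish to the appropriate orders at the finitely many zeros of $\alpha$ in $\Omega$, so it is a Fredholm operator. The integral term maps the unit ball to a bounded and uniformly Lipschitz family, so it is compact.

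Hence $\mathcal L^*$ has closed range of finite codimension. Let $\Pi_N$ denote the polynomials of degree at most $N$. By density of the polynomials,

$$\mathcal L^*\mathcal B+\Pi_{N_0}=\mathcal B\quad\text{for some }N_0.\tag{5}$$

By the open mapping theorem, each $\varphi\in\mathcal B$ can be written as $\mathcal L^*\psi+\pi$ with $\pi\in\Pi_{N_0}$ and $\|\psi\|\le C_1\|\varphi\|$.

*Step 3: a convex moment.* Put $\gamma(x)=x^2+x^d$. There is $c>0$ such that

$$\gamma(x+y)-\gamma(x)-\gamma'(x)y\ge c\,(y^2+y^d)\qquad\text{for all real }x,y.\tag{6}$$

Indeed, by homogeneity it suffices to note that the polynomial $(x+1)^d-x^d-dx^{d-1}$ is positive, and so has a positive minimum.

Approximate $\gamma'(Q)\in\mathcal B$ by a polynomial, and apply Step 2 to the difference. We obtain $N\ge N_0$ and a decomposition

$$\gamma'(Q)=\mathcal L^*\psi+\pi,\qquad\pi\in\Pi_N,\qquad C_0\|\psi\|\le c/2.\tag{7}$$

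*Step 4: the characterizing moments.* By (1), the integral $\int_0^1R[Q_G]^2$ is a linear combination of finitely many product moments. Take these moments together with

$$EX^2,\quad EX^d,\quad EX^{2d},\quad EX_{(n),n}\ \ (1\le n\le N+1).$$

Let $G$ share them with $F$, and put $v=Q_G-Q\in L^{2d}$. Then:

- $R[Q+v]=0$ a.e., so $\mathcal Lv=-\mathcal E[v]$;
- $v$ is orthogonal to $\Pi_N$, since $EX_{(n),n}=n\int u^{n-1}Q_G$;
- $\int\gamma(Q+v)=\int\gamma(Q)$.

Using (6), (7) and (4) in turn, we get

$$c\int_0^1(v^2+v^d)\le-\int_0^1\gamma'(Q)v=-\int_0^1\psi\,\mathcal Lv=\int_0^1\psi\,\mathcal E[v]\le\frac c2\int_0^1(v^2+v^d).$$

Hence $v=0$ and $G=F$. $\Box$

## 3 Classical Distributions

### 3.1 Laws with a finite characterization

We begin with an explicit example. A law with finite fourth moment is standard normal if and only if $EX=0$ and

$$E\Big[\big(1+X_{(1),3}(X_{(3),3}-X_{(1),3})\big)\big(1+X_{(2),3}(X_{(3),3}-X_{(2),3})\big)\Big]=0.\tag{8}$$

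This is a form of the zero-bias characterization used in [3]. To verify it, put $y(t)=\int_0^tQ_G$. The left side of (8) equals

$$3\int_0^1\Big(t+Q_G(t)y(t)-\int_0^tQ_G^2\Big)^2dt,$$

which vanishes for the standard normal law.

Conversely, suppose that it vanishes and $EX=0$. Then $Q_G\not\equiv0$, so the convex function $y$ is negative on $(0,1)$. Hence $Q_G$ is smooth, and differentiation gives $Q_G'y=-1$. The density thus satisfies $g(Q_G)=-y$. So $g'(x)=-xg(x)$, and $g$ tends to zero at both ends of the support. This identifies the standard normal law.

The logistic law is also finitely characterized. Among laws with finite variance, the equation

$$t(1-t)Q_G(t)=\int_0^t\big(1+(1-2s)Q_G(s)\big)ds$$

holds exactly when $Q_G(t)=\ln\frac t{1-t}+\text{const}$. It can be imposed by integrating the squared difference of its two sides, and the mean fixes the constant.

**Theorem 3.1.** *$F$ is finitely characterized in each of the following cases.*

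*(a) $F$ has moments of all orders, and the measure $dF$ is annihilated, in the sense of distributions on $\mathbb R$, by a nonzero linear differential operator $L$ with polynomial coefficients.*

*(b) $F$ is concentrated on an interval $(a,b)$, possibly unbounded, where it has a positive density $f$ with $Bf'=Af$. Here $A$ and $B$ are polynomials, and $B$ has no zeros in $(a,b)$.*

**Proof.** (a) Let $r$ be the order of $L$ and $L^*$ its formal adjoint. Put

$$k(x,t)=L_t^*(x-t)^{r+1},\qquad T_G(x)=\int_{t<x}k(x,t)\,dG(t).$$

The polynomial $k$ vanishes on the diagonal, so $T_G$ is continuous. Its $(r+2)$th distributional derivative is $(r+1)!\,L\,dG$.

As $F$ has all moments, the equation $L\,dF=0$ may be tested on $C^r$ functions whose derivatives have polynomial growth. Hence $T_F=0$ and $\int_{\mathbb R}k(x,t)\,dF(t)=0$ for all $x$.

For $G$ with enough moments,

$$\int T_G(x)^2(1-G(x))\,dx=\frac13E\int_{X_{(2),3}}^{X_{(3),3}}k(x,X_{(1),3})\,k(x,X_{(2),3})\,dx.$$

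This is a linear combination of product moments. Let $G$ share with $F$ these moments and sufficiently many ordinary moments. Then $T_G=0$ where $G<1$. Where $G=1$, we have $T_G(x)=\int k\,dG=\int k\,dF=0$. Thus $L\,dG=0$.

Let $V$ be the space of finite signed measures $\nu$ with finite first absolute moment and $L\nu=0$. It is finite-dimensional. Indeed, between the zeros of the leading coefficient of $L$, the measure $\nu$ is a classical solution, and only its atoms at those zeros remain to be specified.

The functions

$$\nu\mapsto\int\max(x_1,\dots,x_n)\,d\nu^{\otimes n}-E_FX_{(n),n},\qquad n\ge1,$$

are polynomials on $V$. By Hilbert's basis theorem, applied as in [2], finitely many of them have the same common zeros as all of them. The expected maxima determine a law, since they are the integrals $n\int u^{n-1}Q_G$. So we need only add finitely many expected maxima to our list.

(b) Since $f'/f$ is rational and $f$ is integrable, $E|X|^\delta<\infty$ for some $\delta>0$. For $s<t$, put

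$$\varphi(x)=(x-s)^2(t-x)^2,\qquad k(s,t,x)=(B\varphi)'(x)+A(x)\varphi(x),$$

and $D_G(s,t)=\int_{(s,t)}k\,dG$. Integration by parts gives $D_F(s,t)=0$ for $a<s<t<b$.

Let $n=2M+2$. The integral

$$\iint_{s<t}G(s)^M(1-G(t))^MD_G(s,t)^2\,ds\,dt$$

is a constant multiple of

$$E\int_{X_{(M),n}}^{X_{(M+1),n}}\int_{X_{(M+2),n}}^{X_{(M+3),n}}k(s,t,X_{(M+1),n})\,k(s,t,X_{(M+2),n})\,dt\,ds.$$

This is the expectation of a polynomial in four central order statistics, whose degree does not depend on $M$. For large $M$, all its terms exist for $F$. We prescribe them, together with high even moments of the four order statistics, which justify Fubini's theorem.

A competitor $G$ then has $D_G(s,t)=0$ for $a'<s<t<b'$, where $a'$ and $b'$ are the end points of its support. Differentiating three times in $s$ gives $BG''=AG'$ on $(a',b')$, in the sense of distributions. Hence $G=cF+c'$ on $(a,b)\cap(a',b')$.

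Outside this intersection, one of $F$ and $G$ equals $0$ or $1$. So $G-F$ has at most five sign changes. The same holds for the difference of the d.f.'s of the median $X_{(M+1),2M+1}$ under $G$ and under $F$. Prescribing the first six moments of this median makes the difference orthogonal to $\Pi_5$. Hence $G=F$. $\Box$

Part (b) covers the whole Pearson system, including the gamma, beta, Student and Cauchy laws.

Part (a) covers the Weibull laws with rational shape $\alpha=i/j$. Indeed, all derivatives of the density $f$ lie in $\mathbb R(x^{1/j})f$, which has finite dimension over $\mathbb R(x)$. So $L_0f=0$ on $(0,\infty)$ for a nonzero operator $L_0$ with polynomial coefficients. The distribution $L_0\,dF$ is supported at $0$ and is annihilated by a power of $x$.

### 3.2 Laws without a finite characterization

An algebraic differential equation is not enough for a finite characterization. The next lemma gives a further obstruction, which is a problem of integration in finite terms.

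**Lemma 3.2.** *Let $F$ be continuous and finitely characterized, with a positive analytic density on an open interval. Let $\mathcal K$ be a field of real meromorphic functions on this interval that contains the constants, $x$ and $F$, and is closed under differentiation. Then there are polynomials $p_1,\dots,p_m$, not all zero, such that $\sum_{k=1}^mp_k(x)F(x)^k$ has an antiderivative in $\mathcal K$. The same holds with $1-F$ in place of $F$.*

**Proof.** The field $\widetilde{\mathcal K}=\{r\circ Q:r\in\mathcal K\}$ contains $u$ and $Q$, and it is closed under $d/du$. For a letter $\ell=(a,b)$ with $a\ge0$ and $b\ge1$, put $\omega_\ell(u)=u^aq(u)^b$. For words $W$ in these letters define

$$J_\emptyset=1,\qquad J_{W\ell}(t)=\int_{t_0}^tJ_W\,\omega_\ell\,du.$$

The span of the $J_W$ over $\mathbb R[t]$ is stable under $g\mapsto\int_{t_0}^tq^bg$. This is clear for $b\ge1$, and for $b=0$ it follows by integration by parts. Hence the equation from Theorem 2.4 can be written, for all $q$, as

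$$R[q](t)=\sum_Wc_W(t,q(t))\,J_W(t).$$

The $c_W$ are polynomials, and by Lemma 2.3(b) they are not all zero.

Now take $q=Q$. We claim that a nontrivial real combination of the $\omega_\ell$ has an antiderivative in $\widetilde{\mathcal K}$. If a nonzero $c_W$ vanishes on the graph of $Q$, then $Q\,c_W(u,Q)=0$ is such a combination. Otherwise finitely many $J_W$ are linearly dependent over $\widetilde{\mathcal K}$, and we follow the argument of [4].

Order the words in the finitely many letters involved by length, and then lexicographically. Choose a nontrivial relation $\sum r_WJ_W=0$ whose last word $W_0$ is as early as possible, and normalize it by $r_{W_0}=1$. The word $W_0$ is not empty. Differentiation gives

$$\sum_W\Big(r_W'+\sum_\ell r_{W\ell}\,\omega_\ell\Big)J_W=0.$$

Only words before $W_0$ occur here, so every bracket vanishes. Thus $r_W$ is constant for each word of the same length as $W_0$. Write $W_0=W_1\ell_0$. Then $\sum_\ell r_{W_1\ell}\,\omega_\ell=-r_{W_1}'$, which proves the claim.

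Finally, substitute $u=F(x)$ and use

$$\int x^bF^a\,dF=\frac{x^bF^{a+1}}{a+1}-\frac b{a+1}\int x^{b-1}F^{a+1}dx.$$

This gives the assertion for $F$. For $1-F$, expand in powers of $1-F$ and discard the term that is a polynomial in $x$. $\Box$

**Theorem 3.3.** *The Gumbel, Gompertz and lognormal laws are not finitely characterized. Neither are the Weibull and Fréchet laws with irrational shape parameter.*

**Proof.** We apply Lemma 3.2, using Liouville's method (see [21]).

*Laws other than the lognormal.* Here $F$ or $1-F$ is a constant multiple of $Z=e^{-y}$, where $y=be^{\beta x}$ with $\beta\ne0$, or $y=bx^\alpha$ with $\alpha$ irrational. Thus $y'=\eta y$, with $\eta=\beta$ or $\eta=\alpha/x$. In both cases,

$$s'=i\eta s\ \text{ has no nonzero solution }s\in\mathbb R(x)\text{ for any integer }i\ne0.\tag{9}$$

Comparing orders of growth as $y\to\infty$ shows that $x$, $y$ and $Z$ are algebraically independent. Take $\mathcal K=\mathbb R(x,y,Z)$, and suppose that $r'=\sum_{k\ge1}p_k(x)Z^k$ with $r\in\mathcal K$.

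Expand $r$ as a formal Laurent series in $Z$. For a $k$ with $p_k\ne0$, the coefficient $\rho\in\mathbb R(x,y)$ of $Z^k$ satisfies

$$\rho'-k\eta y\rho=p_k(x).\tag{10}$$

Write $\rho$ in lowest terms, with a denominator $D\in\mathbb R(x)[y]$ that is monic of degree $j$. By (10), $D$ divides $D'$, so $D'=j\eta D$. Comparing coefficients and using (9), we get $D=y^j$.

Thus $\rho=\sum_{i=i_0}^{i_1}s_i(x)y^i$, with $s_{i_0}$ and $s_{i_1}$ nonzero. The highest power of $y$ in (10) gives $i_1=-1$. The lowest then gives $s_{i_0}'+i_0\eta s_{i_0}=0$ with $i_0<0$, contrary to (9).

*The lognormal law.* Write $x=e^{\mu+\sigma z}$ and $F=\Phi(z)$, where $\Phi$ and $\phi$ are the standard normal d.f. and density. Primes now denote $d/dz$. The generators of $\mathcal K_0=\mathbb R(z,x,\phi)$ are algebraically independent, again by their growth.

First, $g(x)\phi$ has no antiderivative in $\mathcal K_0$ when $g=\sum g_jx^j$ is a nonzero polynomial. Otherwise, expanding in $\phi$ and then in $x$ would give $s\in\mathbb R(z)$ with

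$$s'+(j\sigma-z)s=g_j\ne0.$$

Such an $s$ has no complex poles, so it is a polynomial. The left side then has positive degree, which is impossible.

It follows that $\Phi$ is transcendental over $\mathcal K_0$. Indeed, differentiating a minimal equation $\Phi^n+a_1\Phi^{n-1}+\dots=0$ would give $n\phi=-a_1'$.

Take $\mathcal K=\mathcal K_0(\Phi)$. If $F$ were finitely characterized, some $r\in\mathcal K$ would satisfy $r'=\sum_{k=1}^mxp_k(x)\Phi^k$ with $p_m\ne0$. Expand $r=\sum_{k\le N}r_k\Phi^k$ at $\Phi=\infty$, with $r_N\ne0$. Then $N\ge m$, and

$$r_k'+(k+1)r_{k+1}\phi=xp_k(x),$$

where $p_k=0$ outside $1\le k\le m$.

Each right side is the derivative of a polynomial in $x$. Taking $k=N$ shows that $r_N$ is a nonzero polynomial in $x$. Taking $k=N-1$ then shows that $r_N\phi$ has an antiderivative in $\mathcal K_0$, a contradiction. $\Box$

Table 1 collects some of the results.

**Table 1.** Existence of a characterization by finitely many moments of order statistics

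| Distribution | Single moments | Product moments |
|---|---|---|
| uniform | yes | yes |
| normal, exponential, logistic, Cauchy | no | yes |
| Weibull, rational shape | no | yes |
| Weibull, irrational shape | no | no |
| Gumbel, Gompertz, lognormal | no | no |

## 4 Test Statistics and Local Bahadur Efficiency

A finite characterization can be reduced to one identity, as in [22]. It also extends to the location-scale family, as in [19].

**Theorem 4.1.** *Let $F$ be nondegenerate and finitely characterized, with moments of all orders. There are integers $m,d$ and polynomials $H,H^*$ such that, for every nondegenerate $G$ with finite $d$th absolute moment,*

$$EH(X_{(1),m},\dots,X_{(m),m})\ge0,\qquad EH^*(X_{(1),m},\dots,X_{(m),m})\ge0.$$

*The first is an equality exactly when $G=F$. The second is an equality exactly when $G$ is in the location-scale family of $F$.*

**Proof.** By (1) and the splitting of products of simplices, every polynomial in product moments is a linear combination of product moments. Multiplying by $\mu_{(0)}=1$ raises the sample size, so one size $m$ serves for all terms.

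For $H$, take $\Delta(G)=\sum_p(\mu_p(G)-\mu_p(F))^2$, summed over a characterizing set. For $H^*$, let $\tau(G)=E(X_{(2),2}-X_{(1),2})$. Let $G^*$ be the increasing affine image of $G$ with the same mean and the same $\tau$ as $F$. For large $j$, the functional $\tau(G)^{2j}\Delta(G^*)$ is a polynomial in product moments of $G$, and it has the required property. $\Box$

By the strong law of large numbers, the $U$-statistic with kernel $H$ gives a test of $F$ that is consistent against all these alternatives. For the laws in Theorem 3.3, no polynomial kernel has a mean that vanishes only at $F$.

We turn to efficiency. Let $F$ be finitely characterized, with a positive analytic density $f$ on its support $[a,b]$. With $R$ and the moments from Step 4 of Theorem 2.5, now put

$$\Delta(G)=\int_0^1R[Q_G]^2+\sum_p\big(\mu_p(G)-\mu_p(F)\big)^2.$$

Let $\pi_1,\pi_2,\dots$ be the nonconstant orthonormal polynomials of $F$. For $\eta>0$ and $k\ge0$, let $T_n$ be the $U$-statistic that estimates

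$$\Delta_{\eta,k}(G)=\eta\,\Delta(G)+\sum_{j=1}^k\Big(\int\pi_j\,dG\Big)^2.$$

The sum is the functional behind Neyman's smooth test. Large values of $T_n$ lead to rejection.

Consider alternatives $G_\theta$ with densities $f(1+\theta h+o(\theta))$, uniformly on $[a,b]$, where $h$ is continuous and not identically zero. Norms and scalar products below are those of $L^2(F)$.

Let $c(\theta)$ be any almost sure limit point of $-2n^{-1}$ times the logarithm of the $p$-value. Let $K(G)$ be the Kullback–Leibler distance from $G$ to $F$. The local Bahadur efficiency is $e(h)=\lim_{\theta\to0}c(\theta)/(2K(G_\theta))$.

**Theorem 4.2.** *The efficiency $e(h)$ exists and is positive for every $h$. There is a constant $\nu$, depending only on $\Delta$, such that*

$$e(h)\ge\frac{\sum_{j\le k}\langle h,\pi_j\rangle^2}{(1+\eta\nu)\|h\|^2}.$$

*Hence, on any given finite-dimensional space of directions $h$, a consistent test of this form has efficiency arbitrarily close to one.*

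**Proof.** The kernel of $T_n$ is continuous on a compact cube, and $\Delta_{\eta,k}$ attains its minimum $0$ at $F$. So the first projection vanishes, and

$$\Delta_{\eta,k}(G)=B_{\eta,k}(G-F)+O(\|G-F\|_{TV}^3).$$

Here $B_{\eta,k}$ is a nonnegative quadratic form with a bounded centred kernel. We identify a function $g$ with the measure $g\,dF$. If $B$ is the corresponding form for $\Delta$, then

$$B_{\eta,k}(h)=\eta B(h)+\sum_{j\le k}\langle h,\pi_j\rangle^2.$$

The largest eigenvalues $\nu_{\eta,k}$ of $B_{\eta,k}$ and $\nu$ of $B$ thus satisfy $\nu_{\eta,k}\le1+\eta\nu$.

We first show that $B(h)>0$. Uniformly on $[0,1]$,

$$Q_{G_\theta}=Q+\theta v+o(\theta),\qquad v(u)=-Q'(u)\int_0^uh(Q(s))\,ds,$$

and $v\not\equiv0$. Therefore

$$B(h)\ge\int_0^1(\mathcal Lv)^2+\sum_{j=0}^N\Big(\int_0^1u^jv\,du\Big)^2.$$

If the right side were zero, (5) would make $v$ orthogonal to all of $\mathcal B$. This is impossible.

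The large deviation argument is that of [18], and we include it briefly. Let $dG=(1+g)\,dF$, and split $g=g_1+g_2$ with $g_1=g\,I\{|g|\le\varepsilon\}$. Then

$$K(G)=\int\big((1+g)\ln(1+g)-g\big)dF\ge\frac{\|g_1\|^2}{2(1+\varepsilon)}+c_\varepsilon\int|g_2|\,dF,$$

with $c_\varepsilon>0$. Since the kernel is bounded, as $K(G)\to0$ we get

$$\Delta_{\eta,k}(G)\le2(1+\varepsilon)\nu_{\eta,k}K(G)+O_\varepsilon\big(K(G)^{3/2}\big).$$

The constant $2\nu_{\eta,k}$ is attained in the limit by small multiples of a leading eigenfunction, which is bounded. So the infimum of $K(G)$ under either constraint $\Delta_{\eta,k}(G)\ge t$ or $\Delta_{\eta,k}(G)>t$ is asymptotic to $t/(2\nu_{\eta,k})$ as $t\to0$.

The statistic $T_n$ differs by $O(1/n)$ from the value of $\Delta_{\eta,k}$ at the empirical d.f. By Sanov's theorem, the upper and lower limits of $-n^{-1}\ln P_F(T_n\ge t)$ are both asymptotic to $t/(2\nu_{\eta,k})$.

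Under $G_\theta$, the statistic $T_n$ tends a.s. to $\theta^2B_{\eta,k}(h)+o(\theta^2)$, while $2K(G_\theta)\sim\theta^2\|h\|^2$. Hence

$$e(h)=\frac{B_{\eta,k}(h)}{\nu_{\eta,k}\|h\|^2},$$

which gives positivity and the stated bound. The last assertion follows by taking $k$ large and $\eta$ small, since polynomials are dense in $L^2(F)$. $\Box$

## References

[1] B. C. Arnold and G. Meeden. Characterization of distributions by sets of moments of order statistics. *Ann. Statist.* 3 (1975), 754–758.

[2] M. Belkin and K. Sinha. Polynomial learning of distribution families. arXiv:1004.4864.

[3] S. Betsch and B. Ebner. Testing normality via a distributional fixed point property in the Stein characterization. *TEST* 29 (2020), 105–138.

[4] M. Deneufchâtel, G. H. E. Duchamp, V. Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. *Lecture Notes in Comput. Sci.* 6742 (2011), 127–139.

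[5] Z. Govindarajulu. Characterization of normal and generalized truncated normal distributions using order statistics. *Ann. Math. Statist.* 37 (1966), 1011–1015.

[6] H. Hàn, M. Kiwi and M. Pavez-Signé. Quasi-random words and limits of word sequences. arXiv:2003.03664.

[7] T. Hashimoto and S. Shirahata. A goodness of fit test based on a characterization of uniform distribution. *J. Japan Statist. Soc.* 23 (1993), 123–130.

[8] W. Hoeffding. On the distribution of the expected values of the order statistics. *Ann. Math. Statist.* 24 (1953), 93–100.

[9] J. S. Huang. Moment problem of order statistics: a review. *Internat. Statist. Rev.* 57 (1989), 59–66.

[10] J. B. Lasserre and M. Putinar. Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831.

[11] G. D. Lin. Characterizations of distributions via relationships between two moments of order statistics. *J. Statist. Plann. Inference* 19 (1988), 73–80.

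[12] L. Lovász and B. Szegedy. Finitely forcible graphons. *J. Combin. Theory Ser. B* 101 (2011), 269–301.

[13] Ya. Yu. Nikitin. *Asymptotic Efficiency of Nonparametric Tests.* Cambridge University Press, 1995.

[14] B. Malgrange. Sur les points singuliers des équations différentielles. *Enseign. Math.* 20 (1974), 147–176.

[15] B. Milošević. Asymptotic efficiency of goodness-of-fit tests based on Too-Lin characterization. arXiv:1508.05314.

[16] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications.* Amer. Math. Soc., 2002.

[17] S. Moriguti. Extremal properties of extreme value distributions. *Ann. Math. Statist.* 22 (1951), 523–536.

[18] Ya. Yu. Nikitin and E. V. Ponikarov. Large deviations of Chernoff type for U- and V-statistics. *Dokl. Math.* 60 (1999), 316–318.

[19] V. Papathanasiou. Some characterizations of distributions based on order statistics. *Statist. Probab. Lett.* 9 (1990), 145–147.

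[20] R. Preiß. An algebraic geometry of paths via the iterated-integrals signature. arXiv:2311.17886.

[21] M. Rosenlicht. Integration in finite terms. *Amer. Math. Monthly* 79 (1972), 963–972.

[22] Y.-H. Too and G. D. Lin. Characterizations of uniform and exponential distributions. *Statist. Probab. Lett.* 7 (1989), 357–359.
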